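# Equilibrium Refinement over a Long Match: The Three Regimes of Safe Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sided quasi-perfect equilibrium (QPE) of Farina and Sandholm lets a machine profit from an opponent's mistakes without becoming exploitable. Its authors suggest using these profits to finance active exploitation. We determine how much that can add. We consider $T$ hands of a two-player zero-sum game with perfect recall, in which each hand is revealed when it ends and the machine must secure the value of the match in expectation against every opponent.

Suppose the actual opponent repeats a first-order $\epsilon$-perturbation of an equilibrium, against which some equilibrium strategy gains order $\epsilon$ per hand. We prove that the optimal gain per hand is asymptotically $\gamma_0\epsilon$ for $T\ll1/\epsilon$, $\gamma_1\epsilon$ for $1/\epsilon\ll T\ll1/\epsilon^2$, and $\gamma_2\epsilon$ for $T\gg1/\epsilon^2$. The constants are the values of three nested linear programs. The impossibility results hold even if the machine knows the opponent's strategy. In Kuhn poker against a uniformly trembling second player, one-sided QPE is asymptotically unbeatable for $o(1/\epsilon^2)$ hands, although a best response earns asymptotically 75% more.

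More generally, for every fixed opponent against whom some equilibrium gains, we give a formula for the total cost of safety. It is tight up to game-dependent constants, and asymptotically exact for the trembling opponents above when $\gamma_1<\gamma_2$.

## 1 Introduction

A Nash equilibrium strategy of a zero-sum game cannot be exploited, but it may fail to profit from mistakes. Equilibrium refinements address this by choosing carefully among equilibria. Farina and Sandholm [4] designed one, the *one-sided quasi-perfect equilibrium*, for a flawless machine facing an imperfect player who trembles with small probability $\epsilon$.

A refinement is passive, in that the machine never leaves the set of equilibria. Over a match the machine can do more. It can stake its winnings on non-equilibrium strategies and still guarantee the value of the match [6]. Farina and Sandholm raise the combination of the two techniques as an unexplored direction [4, Appendix A]. We ask how far it can improve on a refinement against the trembling opponents for which refinements are designed.

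A small example shows the difficulty. Take matching pennies with unit stakes, and give the opponent a third action that forfeits one chip. Suppose the opponent plays heads, tails and forfeit with probabilities $1/2$, $1/2-\epsilon$ and $\epsilon$. The equilibrium gains $\epsilon$ per hand. The best response gains $2\epsilon$, and can be exploited for one chip per hand.

After many more than $1/\epsilon$ hands the machine has collected many chips, so it may seem able to afford the best response. But the best response turns its bankroll into a nearly unbiased random walk, which is likely to hit zero unless it starts from order $1/\epsilon$. We show that no policy avoids this obstacle. For $o(1/\epsilon^2)$ hands, every safe policy gains at most $(1+o(1))\epsilon$ per hand.

In this paper we give the general law, for games with perfect recall whose hands are revealed when they end. If some equilibrium gains order $\epsilon$ against the trembling opponent, there are three regimes (Theorem 1).

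| Match length | Optimal safe gain per hand, to first order |
|---|---|
| $T\ll1/\epsilon$ | that of the best equilibrium strategy |
| $1/\epsilon\ll T\ll1/\epsilon^2$ | that of the best strategy that cannot be exploited using only the actions the opponent intends to play |
| $T\gg1/\epsilon^2$ | that of a best response |

The ratios between consecutive levels can be arbitrarily large. The last two levels can be approached without knowing the opponent (Theorem 2). If the opponent's mistakes agree to first order with those of the perturbed game that defines one-sided QPE, then one-sided QPE is optimal to first order throughout the first two regimes (Corollary 1).

These results rest on non-asymptotic bounds for an arbitrary fixed opponent (Theorems 3 and 4). The bounds are governed by the variance that the opponent's own randomization contributes to the payoff.

## 2 Extensive-form games and matches

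We consider a finite two-player zero-sum extensive-form game with perfect recall and possibly with chance moves. The players are the *machine* and the *opponent*. The machine's payoff at a leaf $z$ is $u(z)\in[0,1]$, and the opponent moves at most $d\ge1$ times on any path. Theorem 1 is unaffected by rescaling payoffs, so our examples use other ranges.

Let $X$ and $Y$ be the sequence-form polytopes of the machine and the opponent. We write $y[\sigma]$ for the weight of a sequence $\sigma$, and $y(a\mid I)$ for the probability of action $a$ at information set $I$. The latter is chosen arbitrarily where $y$ does not determine it. A pair $(x,y)$ induces a distribution $P_{x,y}$ on leaves, with expectation $\mathbb E_{x,y}$. With $A$ the payoff matrix and $v$ the value of the game, put
$$g(x,y)=x^\top Ay-v .$$
The sets of equilibrium strategies are $X^*=\{x: g(x,\cdot)\ge0\}$ and $Y^*=\{y:g(\cdot,y)\le0\}$.

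A *match* consists of $T$ plays of the game, called *hands*. Both players see the leaf $z_t$ at the end of hand $t$. A *policy* chooses the strategy for hand $t$ as a function of $z_1,\dots,z_{t-1}$. By Kuhn's theorem, private randomization across hands gives no further power. The *gain* of the machine is $\mathbb E\sum_{t\le T}(u(z_t)-v)$.

## 3 Passive and active exploitation

**3.1 One-sided quasi-perfect equilibrium.** Building on Miltersen and Sørensen [15], Farina and Sandholm consider the problem
$$\max_{x\in X}\ \min\{x^\top Ay:\ y\in Y,\ y[\sigma]\ge\epsilon^{|\sigma|}\text{ for all }\sigma\}.\tag{1}$$
They show that limits of its saddle points as $\epsilon\to0^+$ are one-sided QPEs, and hence Nash equilibria. Against a strategy $y$, no refinement gains more per hand than $G(y)$, and no strategy gains more than $\Delta(y)$, where
$$G(y)=\max_{x\in X^*}g(x,y),\qquad\Delta(y)=\max_{x\in X}g(x,y).$$

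**3.2 Safe exploitation.** The following notion of safety is that of Ganzfried and Sandholm [6].

**Definition 1** (Safe gain). *A machine policy for a $T$-hand match has* risk at most $B$ *if its gain is at least $-B$ against every policy of the opponent. It is* safe *if this holds with $B=0$. For $y\in Y$, let $S_T(y)$ be the supremum of the gains of safe policies against the opponent who plays $y$ in every hand.*

The policy may be tailored to $y$. Clearly $TG(y)\le S_T(y)\le T\Delta(y)$.

Staking past winnings goes back to McCracken and Bowling [14]. Ganzfried and Sandholm tie safe exploitation to *gifts*, which are strategies that lose to some equilibrium. They give safe algorithms, but no quantitative guarantee on the gain. Jeary and Turrini [8] extend these algorithms to approximate equilibria. Li and Huang [12] and Guo [7] instead cap the exploitability of each deployed strategy, which permits a total risk that grows with $T$.

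The closest quantitative work we know is that of Müller et al. [16]. Under bandit feedback, and given a fully mixed minimax strategy, they obtain risk $O(1)$ together with regret $\tilde O(\sqrt T)$. Their lower bound is a worst-case bound that rests on the difficulty of learning. Our impossibility results hold in every game, for a known opponent, and identify leading constants. In the middle regime they also cover policies of constant risk.

## 4 The three regimes

**4.1 Definition and main result.**

**Definition 2** (Trembling opponent). *A* trembling opponent *is a family $y_\epsilon\in Y$ with $y_\epsilon=y_0+\epsilon w+o(\epsilon)$ as $\epsilon\to0^+$, where $y_0\in Y^*$.*

Let $F=\{y\in Y:\ y[\sigma]=0\text{ whenever }y_0[\sigma]=0\}$ be the set of strategies that use only intended sequences. Define
$$X_0=X^*,\qquad X_1=\{x\in X: g(x,y)\ge0\ \ \forall y\in F\},\qquad X_2=\{x\in X:g(x,y_0)\ge0\},$$
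and
$$\gamma_j=\max_{x\in X_j}x^\top Aw .$$
The three sets are nested polytopes, so $\gamma_0\le\gamma_1\le\gamma_2$ are values of linear programs. The set $X_1$ is obtained from the usual dual description of $X^*$ by deleting the inequality of each sequence that $y_0$ never plays. Since $y_0$ lies in the relative interior of $F$ and $g(\cdot,y_0)\le0$,
$$g(x,y)=0\qquad\text{for all }x\in X_1,\ y\in F.\tag{2}$$

**Theorem 1.** *Let $y_\epsilon$ be a trembling opponent with $\gamma_0>0$, and let $T=T(\epsilon)$. Along any sequence $\epsilon\to0^+$,*
$$\frac{S_T(y_\epsilon)}{\epsilon T}\longrightarrow\begin{cases}\gamma_0&\text{if }\epsilon T\to0,\\ \gamma_1&\text{if }\epsilon T\to\infty\text{ and }\epsilon^2T\to0,\\ \gamma_2&\text{if }\epsilon^2T\to\infty.\end{cases}$$
*Moreover, whether or not $\gamma_0>0$, if $\epsilon^2T\to0$ then policies with risk $O(\epsilon T)$ gain at most $(\gamma_1+o(1))\epsilon T$ against $y_\epsilon$.*

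So in the middle regime it does not help even to risk as much as one hopes to win. The next result shows that knowing the opponent does not help in the last two regimes.

**Theorem 2.** *For every game and $\eta\in(0,1)$ there are safe policies, depending only on the game, $\eta$ and $T$, with the following property. Against every trembling opponent with $\gamma_0>0$, they gain at least $((1-\eta)\gamma_1-o(1))\epsilon T$ in the second regime and at least $((1-\eta)\gamma_2-o(1))\epsilon T$ in the third.*

These policies enumerate vertices, and we make no claim about their running time.

**4.2 Consequences for one-sided QPE.** One basis of the linear program for (1) is optimal for all small $\epsilon$ [3, 4]. Its saddle points can therefore be chosen to satisfy the hypothesis below.

**Corollary 1.** *Let $(x_\epsilon,y_\epsilon)$ be saddle points of (1) with $x_\epsilon\to x^*$ and $y_\epsilon=y_0+\epsilon w+o(\epsilon)$. Let $\tilde y_\epsilon=y_0+\epsilon\tilde w+o(\epsilon)$ be a trembling opponent with $\tilde w[\sigma]=w[\sigma]$ whenever $y_0[\sigma]=0$. If $\epsilon^2T\to0$, then*
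$$S_T(\tilde y_\epsilon)=T\,g(x^*,\tilde y_\epsilon)+o(\epsilon T).$$

This opponent may mix its intended actions with any bias of order $\epsilon$. A best response may then earn a large multiple of what the one-sided QPE $x^*$ earns. To first order, none of that surplus can be collected safely.

**4.3 A word of caution: the source of the bankroll matters.** The assumption $\gamma_0>0$ cannot be dropped from the limits in Theorem 1. In ordinary matching pennies a biased opponent has $\gamma_2>0$, yet $S_T=0$ for all $T$ (Lemma 4 with $p=0$).

Also, a limit of solutions of (1) need not attain $\gamma_0$ against trembles other than those it anticipates. In the game of Proposition 1(b) below, let the opponent tremble only onto the third column. That limit then gains nothing, while $\gamma_0=3/2$.

## 5 Computation of the optimal safe gain

We now fix an arbitrary $y\in Y$ and write $g(x)$, $G$ and $\Delta$ for $g(x,y)$, $G(y)$ and $\Delta(y)$.

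**5.1 The variance due to the opponent.** Given $x$, let $\pi(h)$ be the probability that chance and the machine play toward node $h$, and let $\pi(I)=\sum_{h\in I}\pi(h)$. Let $\mathrm{val}(h)$ be the expected payoff from $h$ under $(x,y)$. For an action $a$ at an information set $I$ of the opponent, define
$$\alpha(I,a)=\frac1{\pi(I)}\sum_{h\in I}\pi(h)\big(\mathrm{val}(ha)-\mathrm{val}(h)\big)\in[-1,1],$$
with $\alpha(I,a)=0$ if $\pi(I)=0$. Note that $\sum_ay(a\mid I)\alpha(I,a)=0$. Let $\zeta_{x,y}(z)$ be the sum of $\alpha(I,a)$ over the opponent's moves on the path to $z$, and put
$$V(x)=\mathbb E_{x,y}\,\zeta_{x,y}^2=\sum_{(I,a)}y[I,a]\,\pi(I)\,\alpha(I,a)^2 .$$
The second equality holds because each term of $\zeta_{x,y}$ has mean zero given the earlier play. Sums of this kind are familiar from variance reduction in agent evaluation [18, 2].

Both $\pi(I)$ and $\pi(I)\alpha(I,a)$ are linear in $x$, and $|\alpha|\le1$. Hence $V$ is continuous and convex, and
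$$R(\lambda)=\max_{x\in X}\ \big\{g(x)-V(x)/\lambda\big\}$$
is the value of a second-order cone program of polynomial size. It is a mean–variance problem in the sense of Markowitz [13], with risk tolerance $\lambda$.

**5.2 Matches of a given length.** The machine's effective risk tolerance lies, up to the factors below, between what it can win passively and what it could win at best.

**Theorem 3.** *Let $y\in Y$, $T\ge1$ and $\delta\in(0,1]$.*

*(a) If $\lambda\ge64T\Delta/\delta^2+8d/\delta$, every policy with risk at most $B$ gains at most $(1+\delta)TR(\lambda)+\delta B$ against $y$.*

*(b) If $d\le\lambda\le\delta TG/10$, then $S_T(y)\ge(1-\delta)TR(\lambda)$.*

**5.3 The price of safety.** Let $\Pi(y)=\sup_T\,(T\Delta-S_T(y))$ be the total gain that must be given up to remain safe. For $0<G<\Delta$ define
$$\bar n=\frac\Delta G-1,\qquad \varphi(n)=\inf_{x:\ (1+n)g(x)>\Delta}\ \frac{nV(x)}{2\big((1+n)g(x)-\Delta\big)},\qquad J=\int_0^{\bar n}\varphi(n)\,\mathrm dn .$$

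**Theorem 4.** *Suppose $0<G<\Delta$, and let $m=d\bar n$. Then*
$$J-3\sqrt{mJ}\ \le\ \Pi(y)\ \le\ J+8\sqrt{mJ}+10m .$$
*The upper bound is achieved by one policy that is safe for all $T$. Moreover $\Pi(y)\ge c\,\bar n$, where $c>0$ depends only on the game. Hence $\Pi(y)=\Theta(J+\bar n)$, with constants depending only on the game.*

**Corollary 2.** *For a trembling opponent with $\gamma_0>0$ and $\gamma_1<\gamma_2$, we have $\Pi(y_\epsilon)=\Theta(1/\epsilon)$ and $\Pi(y_\epsilon)=(1+O(\sqrt\epsilon))\,J(y_\epsilon)$.*

The impossibility proofs use a change of measure, as bandit lower bounds do [11]. Here the alternative opponent is adaptive. It imitates $y$ while tilting each decision slightly against the machine's current strategy. The matching policy trades drift against variance according to its bankroll, an idea familiar from the control of diffusions [17]. All proofs are in the appendix.

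## 6 Examples

Say that the opponent *trembles uniformly* if at each information set it puts probability $\epsilon$ on every action and distributes the rest according to $y_0$.

**Proposition 1.** *Let the opponent tremble uniformly.*

*(a) In Kuhn poker [10] with the machine moving first, $(\gamma_0,\gamma_1,\gamma_2)=(4/9,\,4/9,\,7/9)$.*

*(b) Let $M\ge1$. Let the machine choose $(p,r)\in\{-1,1\}^2$ while the opponent simultaneously chooses one of four columns, which pay the machine*
$$p,\qquad-p,\qquad1-Mr,\qquad1+2Mr+M^2p .$$
*With $y_0=(\frac12,\frac12,0,0)$, we have $(\gamma_0,\gamma_1,\gamma_2)=(3,\ 2+M,\ 2+M+M^2)$.*

*In both games, every limit point of the machine's solutions of (1) attains $\gamma_0$.*

In Kuhn poker, one-sided QPE is therefore asymptotically optimal among all safe policies for $o(1/\epsilon^2)$ hands. In the second game it is asymptotically optimal for $o(1/\epsilon)$ hands, and the optimum then rises by a factor of order $M$ at each threshold.

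## 7 Conclusions, discussion, and future research

We have determined, to first order, how much safe active exploitation adds to a refinement against a trembling opponent with $\gamma_0>0$. It adds nothing for $o(1/\epsilon)$ hands. After that, the machine can stop deterring actions that the opponent plays only by mistake. It can attack the opponent's intended frequencies only when the match length reaches order $1/\epsilon^2$.

Three limitations remain. First, our policies use the revealed leaves. The upper bounds on the gain also hold for a machine that sees less, provided safety is still required against opponents who see the leaves. Second, we evaluate gains against opponents who repeat one strategy, although safety holds against all opponents. Third, Theorem 1 is a first-order statement. If an opponent's profitable mistakes occur only at higher orders in $\epsilon$, Theorems 3 and 4 still apply, but we have not identified the full sequence of regimes.

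## A Credits and tilted strategies

Call a function $f$ on leaves a *credit* for $x$ if $\mathbb E_{x,y'}f=g(x,y')$ for every $y'\in Y$. Suppose a policy picks a credit $f_t$ along with each strategy $x_t$, and keeps the *bankroll* $W_t=\sum_{s\le t}f_s(z_s)$. Its gain against any opponent is then $\mathbb EW_T$. So **a policy whose bankroll is never negative is safe.** This is a version of the accounting in [6].

Part (i) of the next lemma is a performance-difference identity [9], and part (iii) is a Cramér–Rao inequality.

**Lemma 1.** *Fix $x\in X$ and $y\in Y$, and write $\zeta=\zeta_{x,y}$.*

*(i) We have $|\zeta|\le d$, and $\mathbb E_{x,y'}\zeta=g(x,y')-g(x,y)$ for all $y'\in Y$. Thus $g(x,y)+\zeta$ is a credit for $x$.*

*(ii) For $|\theta|\le1/d$ there is $y^\theta\in Y$, vanishing wherever $y$ does, such that $P_{x,y^\theta}=(1-\theta\zeta)P_{x,y}$ and $g(x,y^\theta)=g(x,y)-\theta V(x)$.*

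*(iii) If $f$ differs from a credit for $x$ by a constant, then $V(x)\le\mathbb E_{x,y}f^2$. In particular $V(x)\le1/4$.*

*(iv) Every $x\in X^*$ has a credit with values in $[0,d]$. Consequently $R(\lambda)\ge0$ for $\lambda\ge d$.*

*Proof.* (i) The bound is immediate. Write $u(z)-\mathrm{val}(\text{root})$ as the sum of the increments of $\mathrm{val}$ along the path to $z$. Under $(x,y')$, the increments at chance and machine nodes have mean zero. The increments for action $a$ at the nodes of $I$ contribute $y'[I,a]\pi(I)\alpha(I,a)$ to the mean. This is also the contribution of $(I,a)$ to $\mathbb E_{x,y'}\zeta$.

(ii) Set $y^\theta[\sigma]=y[\sigma]\big(1-\theta\sum\alpha(I,a)\big)$, where the sum runs over the moves in $\sigma$. These weights are nonnegative. They satisfy the sequence-form equations because $\sum_ay(a\mid I)\alpha(I,a)=0$. The formula for $P_{x,y^\theta}$ follows. By (i),
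$$g(x,y^\theta)-g(x,y)=\mathbb E_{x,y}[(1-\theta\zeta)\zeta]=-\theta V(x).$$

(iii) By (ii), $\mathbb E_{x,y}[\zeta f]=V(x)$. The Cauchy–Schwarz inequality gives the first claim. For the second, take $f=u-1/2$.

(iv) Construct a pure strategy $y^b$ by backward induction over the opponent's information sets, choosing at each $I$ an action that minimizes $\sum_{h\in I}\pi(h)\mathrm{val}(ha)$. For the pair $(x,y^b)$, all $\alpha(I,a)$ lie in $[0,1]$. By (i), $y^b$ is a best response to $x$, so $g(x,y^b)=0$. Thus $\zeta_{x,y^b}$ is the required credit. By (iii), $V(x)\le d\,g(x,y)$, so $R(\lambda)\ge(1-d/\lambda)g(x,y)\ge0$. □

## B An opponent and a policy

Fix $y$ and a machine policy. Expectations refer to play against $y$ in every hand, and sums run over $t\le T$. Write $g_t=g(x_t)$, $V_t=V(x_t)$ and $\zeta_t=\zeta_{x_t,y}(z_t)$. Given the past, $\zeta_t$ has mean zero and variance $V_t$.

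**Lemma 2.** *Suppose the policy has risk at most $B$. Let $N_0>0$ be a constant, let $b_t$ be a function of $z_1,\dots,z_{t-1}$, and let $N_t$ be a function of $z_1,\dots,z_t$. Suppose that*
$$0\le b_t\le N_{t-1}/d,\qquad0\le N_t\le N_{t-1}-b_t\zeta_t .$$
*Then*
$$\mathbb E\sum b_tV_t\le\mathbb E\sum N_{t-1}g_t+N_0B .$$

*Proof.* Consider an opponent who starts out *active*. While active, in hand $t$ it plays the strategy $y^\theta$ of Lemma 1(ii), for $x=x_t$ and $\theta=b_t/N_{t-1}$. It then stays active with probability $N_t/(N_{t-1}-b_t\zeta_t)$. Otherwise it plays a fixed strategy in $Y^*$ for the rest of the match. A zero denominator occurs with probability zero.

By induction, the probability that a given history of length $t$ occurs and the opponent is still active equals $N_t/N_0$ times the probability of that history against $y$. Hands against the inactive opponent have nonpositive expected gain. The risk bound therefore gives
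$$-B\le\mathbb E\sum\frac{N_{t-1}g_t-b_tV_t}{N_0}.\qquad\square$$

For the policy we need a slightly more general form of $\varphi$. Let $C\subseteq X$ be a set on which $g$ attains a maximum $\mu>0$. For $n>0$ put
$$\varphi_C(n)=\inf_{x\in C:\ (1+n)g(x)>\mu}\ \frac{V(x)}{2\big(g(x)-(\mu-g(x))/n\big)} .$$
This function is nonnegative and nonincreasing. It is at most $V(x)/(2\mu)$ for any maximizer $x$, and $\varphi_X=\varphi$.

**Lemma 3.** *Suppose $0<G<\mu$, and let $\bar n=\mu/G-1$ and $\eta>0$. There is a policy, safe for all $T$, whose gain against $y$ in $T$ hands is at least*
$$T\mu-e^{2\eta}\int_0^{\bar n}\varphi_C-\Big(2d+\frac{e^\eta(d+1)}\eta\Big)\bar n .$$

*Proof.* *The potential.* Put $D=(d+1)/\eta$ and $H(s)=e^\eta\big(\varphi_C(e^{-\eta}s)+D\big)$. Define a continuous nonincreasing function $n:[0,\infty)\to(0,\bar n]$ by $n(W)=\bar n$ for $W\le2d$, and by
$$W-2d=\int_{n(W)}^{\bar n}\frac{H(s)}s\,\mathrm ds\qquad\text{for }W>2d .$$
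For $W_1\le W_2$ we then have
$$W_2-W_1\ge\int_{n(W_2)}^{n(W_1)}\frac{H(s)}s\,\mathrm ds.\tag{3}$$
Let $\Psi(W)=\int_W^\infty n$. By Fubini's theorem, $\Psi(0)=2d\bar n+\int_0^{\bar n}H$. This is at most the amount subtracted from $T\mu$ in the statement.

We give a policy whose bankroll stays nonnegative and satisfies, against $y$,
$$\mathbb E[\Psi(W_t)\mid z_1,\dots,z_{t-1}]\le\Psi(W_{t-1})-(\mu-g_t).\tag{4}$$
Since $\Psi\ge0$, summing (4) proves the lemma. Let $W$ be the current bankroll.

*Case $W<d$.* Play an equilibrium attaining $G$, with the credit of Lemma 1(iv). The bankroll stays in $[0,2d]$, where $\Psi$ has slope $-\bar n$. The expected change in $\Psi$ is $-\bar nG=-(\mu-G)$.

*Case $W\ge d$.* Let $\nu=n(W+1)$ and $L=\nu/(\varphi_C(\nu)+D)$. Since $D>0$, the definition of $\varphi_C(\nu)$ provides $x\in C$ with $g(x)>0$ and
$$LV(x)/2\le(1+\nu)g(x)-\mu .$$
Play $x$ with the credit $g(x)+\zeta_{x,y}$. This credit is at least $-d$, so the bankroll stays nonnegative.

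From (3) and $H\ge D$ we get $n(W-d)\le e^\eta\nu$. For $s\le e^\eta\nu$, monotonicity of $\varphi_C$ gives $H(s)/s\ge1/L$. By (3) again, $\Psi'=-n$ is $L$-Lipschitz on $[W-d,\infty)$. As $0<g(x)\le1$,
$$\mathbb E\,\Psi(W+g(x)+\zeta_{x,y})\le\Psi(W+g(x))+\frac{LV(x)}2\le\Psi(W)-\nu g(x)+(1+\nu)g(x)-\mu .$$
This is (4). □

Given $y_0\in Y^*$, call a leaf *clean* if $y_0$ gives positive weight to the opponent's sequence leading to it. The next lemma quantifies the principle of [6] that a safe machine must wait for a gift.

**Lemma 4.** *Suppose that for every $x$, unclean leaves have total probability at most $p\le1$ under $P_{x,y}$. Then*
$$S_T(y)\le T\Delta-(\Delta-G)\sum_{t=0}^{T-1}(1-p)^t .$$

*Proof.* Take a safe policy and a history of fewer than $T$ clean leaves that has positive probability against $y$. It also has positive probability against $y_0$.

Suppose the policy plays some $x\notin X^*$ after this history. Let the opponent best respond to $x$ there and play $y_0$ after every other history. The gain is then negative, contradicting safety.

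So $g_t\le G$ whenever the first $t-1$ leaves are clean, which happens with probability at least $(1-p)^{t-1}$. Otherwise $g_t\le\Delta$. □

## C Proofs for Section 5

### C.1 Proof of Theorem 3

(a) Let $b=4/\lambda$, so that $b\le\delta/(2d)$. Put $N_0=\delta$. Let $b_t=b$ if $N_{t-1}\ge\delta/2$ and $b_t=0$ otherwise, and let $N_t=\min\{\delta,\ N_{t-1}-b_t\zeta_t\}$. Write $Q=\mathbb E\sum b_tV_t$. Lemma 2 applies and gives
$$\mathbb E\sum g_t\le\mathbb E\sum\Big[(1+N_{t-1})g_t-\frac{b_tV_t}2\Big]-\frac Q2+\delta B.\tag{5}$$

Recall that $R(\lambda)\ge0$. If $b_t=b$, then since $1+N_{t-1}\le2$, the bracket is at most
$$(1+N_{t-1})(g_t-V_t/\lambda)\le(1+\delta)R(\lambda).$$
If $b_t=0$, the bracket is at most $2\Delta$.

Next, $(\delta-N_t)^2\le(\delta-N_{t-1}+b_t\zeta_t)^2$. Taking expectations and iterating gives $\mathbb E(\delta-N_t)^2\le bQ$ for all $t\le T$. By Markov's inequality, $\Pr(b_t=0)\le4bQ/\delta^2$. The right side of (5) is therefore at most
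$$(1+\delta)TR(\lambda)+\Big(\frac{32T\Delta}{\delta^2\lambda}-\frac12\Big)Q+\delta B .$$
The coefficient of $Q$ is nonpositive by the assumption on $\lambda$.

(b) The hypothesis forces $G>0$. Let $x$ attain $R(\lambda)\ge0$, and put $\mu=g(x)\ge R(\lambda)$. Then $V(x)\le\lambda\mu$. If $\mu\le G$, repeating an equilibrium suffices.

Otherwise apply Lemma 3 with $C=\{x\}$ and $\eta=1/2$. Here $\varphi_C\le\lambda/2$, so the shortfall from $T\mu$ is at most
$$\big(e\lambda/2+(2+4\sqrt e)d\big)\frac\mu G\le\frac{10\lambda\mu}G\le\delta T\mu.\qquad\square$$

### C.2 Proof of Theorem 4

*Upper bound.* Apply Lemma 3 with $C=X$ and $\eta\le1/2$. Since $e^{2\eta}\le1+4\eta$ and $e^\eta(d+1)\le4d$, the shortfall is at most $J+4\eta J+4m/\eta+2m$. Choose $\eta=\sqrt{m/J}$ if $J\ge4m$, and $\eta=1/2$ otherwise. In both cases the shortfall is at most $J+8\sqrt{mJ}+10m$. In particular $\Pi=\Pi(y)$ is finite.

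*Lower bound in terms of $J$.* Fix $\delta\in(0,1)$ and $n_1\in(0,\bar n]$ with $\varphi(n_1)\ge d/\delta$. We claim that
$$\Pi\ge(1-\delta)^2\int_0^{n_1}\varphi.\tag{6}$$
For $0<n\le n_1$ let $b(n)=n/\varphi(n)$. This function is increasing, and $b(n)\le\delta n/d$. By the definition of $\varphi$, every $x\in X$ satisfies
$$\Delta-g(x)\ge n\,g(x)-b(n)V(x)/2.\tag{7}$$

Take a safe $T$-hand policy whose shortfall $r=\mathbb E\sum(\Delta-g_t)$ is at most $\Pi+1/T$. Put
$$N_0=n_1,\qquad b_t=b(N_{t-1}),\qquad N_t=\min\{n_1,\ N_{t-1}-b_t\zeta_t\}.$$
Then $N_t\ge(1-\delta)N_{t-1}>0$. Let $Q=\mathbb E\sum b_tV_t$ and $Z=\mathbb E\sum N_{t-1}g_t$. Lemma 2 gives $Q\le Z$, and (7) gives $r\ge Z-Q/2$. Hence
$$Q\le Z\le2r .$$
Also $N_{t-1}\Delta\le N_{t-1}g_t+n_1(\Delta-g_t)$. Summing over $t$ shows that some $\tau<T$ satisfies
$$\mathbb EN_\tau\le\frac{(2+n_1)r}{T\Delta}.\tag{8}$$

Define
$$U(n)=\int_0^{(1-\delta)n_1}\frac{\max\{s-n,0\}}{b\big(s/(1-\delta)\big)}\,\mathrm ds .$$
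This function is continuous, convex and nonincreasing on $[0,\infty)$, and it vanishes for $n\ge(1-\delta)n_1$. A change of variables shows that $U(0)$ is the right side of (6).

For $0<n\le n_1$, the derivative $U'$ is $(1/b(n))$-Lipschitz on $[(1-\delta)n,\infty)$. Truncation at $n_1$ does not change the value of $U$. Therefore
$$\mathbb E[U(N_t)\mid z_1,\dots,z_{t-1}]\le U(N_{t-1})+b_tV_t/2 .$$
Since $U(N_0)=0$, Jensen's inequality gives
$$U(\mathbb EN_\tau)\le\mathbb EU(N_\tau)\le Q/2\le r .$$
Letting $T\to\infty$ and using (8) proves (6).

The admissible values of $n_1$ form an initial interval of $(0,\bar n]$, possibly empty. The rest of $(0,\bar n]$ contributes at most $m/\delta$ to $J$. Thus
$$\Pi\ge(1-\delta)^2(J-m/\delta)\ge J-2\delta J-m/\delta .$$
If $J>m/2$, take $\delta=\sqrt{m/(2J)}$ to get $\Pi\ge J-3\sqrt{mJ}$. Otherwise that bound is nonpositive and holds trivially.

*Lower bound in terms of $\bar n$.* Call a pure strategy $s$ of the opponent a gift if $g(x,s)>0$ for some $x\in X^*$. Averaging one such $x$ for each gift yields $x^\circ\in X^*$ and $c>0$ with $g(x^\circ,s)\ge c$ for all gifts $s$.

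We use the following classical theorem [1, 5]. In a finite matrix game, a pure strategy that is a best response to every optimal strategy of the other player has positive probability in some optimal strategy. It provides $y_0\in Y^*$ that is a mixture giving positive weight to every pure strategy that is not a gift.

Write $y$ as a mixture of pure strategies, with total weight $p$ on gifts. Then $G\ge cp$, and $p>0$ because $G>0$. Only gifts can lead to leaves that are unclean for $y_0$. Letting $T\to\infty$ in Lemma 4 gives $\Pi\ge(\Delta-G)/p\ge c\bar n$.

Finally, $\Pi\ge J/2$ if $J\ge36m$, and $J+\bar n\le(36d+1)\bar n$ otherwise. Together with the upper bound, this gives $\Pi=\Theta(J+\bar n)$. □

## D Proofs for trembling opponents

In this section $G$, $\Delta$, $V$ and $R$ refer to $y_\epsilon$. Uniformly in $x$,
$$g(x,y_\epsilon)=g(x,y_0)+\epsilon\,x^\top Aw+o(\epsilon).\tag{9}$$
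Here $g(x,y_0)\le0$, with equality exactly on $X_2$. Hence $G/\epsilon\to\gamma_0$. Limit points of best responses to $y_\epsilon$ lie in $X_2$, so also $\Delta/\epsilon\to\gamma_2$. Under $P_{x,y_\epsilon}$, unclean leaves have probability $O(\epsilon)$, uniformly in $x$.

**Lemma 5.** *Every $x\in X_1$ has a credit $f$ with $|f|\le d$ and $\mathbb E_{x,y_0}f^2=0$. Consequently $V(x)=O(\epsilon)$.*

*Proof.* Take $f=\zeta_{x,y_0}$, which is a credit because $g(x,y_0)=0$. The tilted strategies $y_0^\theta$ lie in $F$. By (2) and Lemma 1(ii), $\mathbb E_{x,y_0}f^2=0$. By Lemma 1(iii), $V(x)\le\mathbb E_{x,y_\epsilon}f^2=O(\epsilon)$. □

### D.1 Proof of Theorem 1

*First regime.* Lemma 4 with $p=O(\epsilon)$ gives
$$TG\le S_T(y_\epsilon)\le TG+pT^2\Delta=TG+O(\epsilon^2T^2).$$
The last term is $o(\epsilon T)$ when $\epsilon T\to0$.

*Upper bound when $\epsilon^2T\to0$.* Fix $\delta\in(0,1]$, and let $\lambda=64T\Delta/\delta^2+8d/\delta=o(1/\epsilon)$. Let $x_\epsilon$ attain $R(\lambda)\ge0$. Then $0\le g(x_\epsilon,y_\epsilon)\le\Delta\to0$ and $V(x_\epsilon)\le\lambda\Delta\to0$.

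On the support of $y_0$, the weights of $y_\epsilon$ are bounded away from zero for small $\epsilon$. So there is a constant $\kappa$ with $P_{x,y'}\le\kappa P_{x,y_\epsilon}$ for all $x\in X$ and $y'\in F$. By Lemma 1(i),
$$|g(x_\epsilon,y')-g(x_\epsilon,y_\epsilon)|=|\mathbb E_{x_\epsilon,y'}\,\zeta_{x_\epsilon,y_\epsilon}|\le\sqrt{\kappa V(x_\epsilon)}\to0\qquad(y'\in F).$$
Every limit point of $x_\epsilon$ therefore lies in $X_1$, and (9) gives $\limsup R(\lambda)/\epsilon\le\gamma_1$.

By Theorem 3(a), a policy with risk $B=O(\epsilon T)$ gains at most $(1+\delta)(\gamma_1+o(1))\epsilon T+\delta B$. Since $\delta$ is arbitrary, this proves the last assertion of the theorem.

*Lower bounds.* Fix $\delta\in(0,1]$, and let $\lambda=\delta TG/10$. Since $\gamma_0>0$, we have $\lambda=\Theta(\epsilon T)$.

If $\epsilon T\to\infty$, take $x\in X_1$ attaining $\gamma_1$. Lemma 5 gives $R(\lambda)\ge(\gamma_1-o(1))\epsilon$. If $\epsilon^2T\to\infty$, then $R(\lambda)\ge\Delta-1/(4\lambda)=(\gamma_2-o(1))\epsilon$.

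In both cases, apply Theorem 3(b) and let $\delta\to0$. The bound $S_T\le T\Delta$ completes the third regime. □

### D.2 Proofs of the corollaries

*Proof of Corollary 1.* Let $\gamma_2$ refer to $w$. Since $x_\epsilon$ is a best response to $y_\epsilon$, (9) gives $\gamma_2\le x^{*\top}Aw$. For small $s$, the point $y_0+s(\tilde w-w)$ lies in $F$. By (2), $x^\top A\tilde w=x^\top Aw$ for every $x\in X_1$, including $x^*$. Hence for $x\in X_1$,
$$x^\top A\tilde w=x^\top Aw\le\gamma_2\le x^{*\top}A\tilde w .$$
The last assertion of Theorem 1, applied to $\tilde y_\epsilon$, gives the upper bound. Repeating $x^*$ is safe and gives the lower bound. □

*Proof of Corollary 2.* We have $m=O(1)$ and $\varphi\le1/(8\Delta)$. So $J=O(1/\epsilon)$, and $\Pi=O(1/\epsilon)$ by Theorem 4.

Suppose $\epsilon\Pi\to0$ along some sequence. Take $T=\lceil\epsilon^{-2}\sqrt{\epsilon\Pi+\epsilon}\,\rceil$, which lies in the second regime. Then
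$$\frac{S_T(y_\epsilon)}{\epsilon T}\ge\frac\Delta\epsilon-\frac\Pi{\epsilon T}\to\gamma_2>\gamma_1,$$
contradicting Theorem 1. Thus $\Pi=\Theta(1/\epsilon)$. Theorem 4 now gives $J=\Theta(1/\epsilon)$ and $|\Pi-J|=O(\sqrt J)$. □

### D.3 Proof of Theorem 2

*The candidates.* We list finitely many pairs $(x,f)$, where $f$ is a credit for $x$ and $|f|\le d$. The list contains:

- every vertex of $X$, with the credit $u-v$;
- for each support of a strategy in $Y^*$, every vertex of the corresponding $X_1$, with a credit from Lemma 5.

Both $X_1$ and the property $\mathbb E_{x,y_0}f^2=0$ depend only on the support of $y_0$, so one representative per support suffices. Let $K$ be the length of the list.

Also fix $x^\circ$ in the relative interior of $X^*$, with the credit of Lemma 1(iv). The function $x^\top Aw$ is nonnegative on $X^*$ and has maximum $\gamma_0>0$. Hence $\gamma^\circ=x^{\circ\top}Aw>0$.

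*The policy.* Let $\tau=\lfloor\eta T/(K+1)\rfloor$.

1. Play $x^\circ$ for $\tau$ hands. Let $W^\circ$ be the resulting bankroll.
2. Give each pair a trial of $\tau$ hands. If, before some hand, the sum of its credits in the trial is below $d-W^\circ/(2K)$, reject it and finish the trial with $x^\circ$. Also reject it if the sum of its squared credits exceeds $(W^\circ)^2$.
3. Select the surviving pair with the largest sum of credits. In each remaining hand, play it if the bankroll is at least $d$, and play $x^\circ$ otherwise. If no pair survives, play $x^\circ$.

Each trial costs at most $W^\circ/(2K)$. So the bankroll is never negative, and it is at least $W^\circ/2$ when step 3 begins. The policy is therefore safe.

*The gain.* Let $j=1$ in the second regime and $j=2$ in the third. We write $o_P$ for convergence in probability. The mean of $W^\circ$ is $(\gamma^\circ+o(1))\epsilon\tau\to\infty$, and its variance is at most $d$ times its mean. Hence $W^\circ=(\gamma^\circ+o_P(1))\epsilon\tau$.

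For every pair, $\mathbb E_{x,y_\epsilon}f^2=\mathbb E_{x,y_0}f^2+O(\epsilon)$. Call the pair *quiet* if $j=2$ or $\mathbb E_{x,y_0}f^2=0$. A quiet pair satisfies $T\,\mathbb E_{x,y_\epsilon}f^2=o(\epsilon^2T^2)$. By Kolmogorov's maximal inequality, all partial sums of $T$ independent copies of its credit lie within $o_P(\epsilon T)$ of their means. By Markov's inequality, the sum of their squares is $o_P(\epsilon^2T^2)$.

If a pair is not quiet, then $j=1$. With probability tending to one, $\tau$ independent copies of its squared credit sum to $\Omega(\tau)$, whereas $(W^\circ)^2=o_P(\tau)$. Such a pair is therefore rejected with probability tending to one.

The list contains a quiet pair with mean credit $(\gamma_j+o(1))\epsilon$, namely a vertex of $X_j$ attaining $\gamma_j$. For $j=2$ this uses that $X_2$ is a face of $X$. By the estimates above, this pair survives with probability tending to one. So, with probability tending to one, the selected pair is quiet and has mean credit at least $(\gamma_j-o_P(1))\epsilon$.

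Apply the maximal inequality again in step 3. With probability tending to one, the bankroll never falls below $d$ in that step, and
$$W_T\ge\big((1-\eta)\gamma_j-o_P(1)\big)\epsilon T .$$
Since $W_T\ge0$ always, the same asymptotic lower bound holds for $\mathbb EW_T$. □

## E Proof of Proposition 1

(a) Let $c_J,c_Q,c_K$ be the opponent's probabilities of calling a bet with each card. Let $\beta_J,\beta_Q,\beta_K$ be its probabilities of betting after a check. Its unique equilibrium strategy is $c=(0,\frac13,1)$, $\beta=(\frac13,0,1)$ [10].

The best responses to this strategy are exactly those that never bet the queen, never call with the jack, and never fold the king. So $X_2$ is parametrized by the probabilities $b_J,b_K$ of betting the jack and the king, and the probability $k$ of calling with the queen. Summing over the six deals gives
$$6\,x^\top Ay=b_J(4-3c_Q-3c_K)+b_K(c_J+c_Q)+\beta_J(3k-1-b_K)+\beta_Q(1-b_K)-\beta_Kk .$$
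Uniform trembling changes each of the opponent's probabilities $q$ at rate $1-2q$. Hence
$$6\,x^\top Aw=2b_J+2k+\tfrac23 ,$$
which gives $\gamma_2=7/9$.

On $F$, only $c_Q$ and $\beta_J$ vary. So $X_1$ is given by $b_K=3b_J$ and $3k=1+b_K$. For these strategies, the coefficients of $c_J$ and $\beta_Q$ are nonnegative, and those of $c_K$ and $\beta_K$ are nonpositive. Thus $X_1=X^*$. The maximum is at $b_J=1/3$ and $k=2/3$, so $\gamma_0=\gamma_1=4/9$.

(b) A mixed strategy matters only through its mean $(p,r)\in[-1,1]^2$. The value is $0$, and $w=(-1,-1,1,1)$. Hence $x^\top Aw=2+Mr+M^2p$. We have $X_2=X$. The set $X_1$ is given by $p=0$, and $X_0$ by $p=0$ and $-1/(2M)\le r\le1/M$. The three values follow.

Finally, in both games the opponent moves once on each path. For $x\in X^*$, the strategy $y_0$ is a best response to $x$ at every information set. So the uniformly trembling $y_\epsilon$ solves the inner minimization in (1) for $x$. If $x_\epsilon$ solves (1), it follows that
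$$\epsilon\,x^\top Aw=g(x,y_\epsilon)\le g(x_\epsilon,y_\epsilon)\le\epsilon\,x_\epsilon^\top Aw .$$
Every limit point of $x_\epsilon$ lies in $X^*$, and therefore attains $\gamma_0$. □
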